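# Exact and asymptotically robust permutation tests beyond asymptotic linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentizing a difference of asymptotically linear estimators gives a two-sample permutation test that is exact when $P=Q$ and asymptotically valid when only a parameter of $P$ and $Q$ agrees. We obtain these two guarantees without linearity. The permutation $p$-value of an arbitrary statistic is calibrated by subsampling and then permuted again. The resulting test is exact, and its rejection probability tends to $\alpha$ at every pair $(P,Q)$ for which the uncorrected $p$-value has a continuous limit law. No rate of convergence or variance estimator is needed, and the permutation distribution may remain random in the limit. Under explicit tail or smoothness conditions, we verify the hypothesis for means with infinite variance, for a cube-root estimator and for sample maxima. We also prove a converse to the studentization theory. Consider an unbalanced design and an estimator that has a nondegenerate limit law, has a regularly varying rate of index below one, and is insensitive to $o(n)$ additional observations. Then the permutation distribution has a nonrandom limit under $P=Q$ only if the index is $1/2$ and the estimator is asymptotically normal and linear, with an influence function that may depend on $n$.

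## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent i.i.d. samples from distributions $P$ and $Q$ on an arbitrary sample space. Put $N=m+n$ and $Z=(X_1,\dots,X_m,Y_1,\dots,Y_n)$. Let $T_{m,n}$ be a real statistic, defined for all $m,n$ and unchanged by reordering within either sample. Throughout, $\Pi,\Pi_1,\Pi_2,\dots$ are uniform random permutations of $\{1,\dots,N\}$, and $U,U',U''$ are uniform on $[0,1]$. These are independent of each other and of the data.

The *permutation distribution* is the conditional law of $T_{m,n}(Z_\Pi)$ given $Z$. The randomized permutation $p$-value is $\hat p=p_{m,n}(Z,U)$, where

$$p_{m,n}(z,u)=\Pr\{T_{m,n}(z_\Pi)>T_{m,n}(z)\}+u\Pr\{T_{m,n}(z_\Pi)=T_{m,n}(z)\}.$$

By the randomized probability integral transform,

$$p_{m,n}(z_\Pi,U)\ \text{ is uniform on }[0,1]\text{ for every fixed }z.\tag{1.1}$$

The test that rejects when $\hat p\le\alpha$ is therefore *exact*, by which we mean that its rejection probability equals $\alpha$ whenever $P=Q$.

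The hypothesis of interest is usually the weaker one that $\theta(P)=\theta(Q)$ for some parameter $\theta$. Under it the limiting rejection probability can be far from $\alpha$ (Romano [23]). Neuhaus [20] and Janssen [13] repaired this in particular problems by studentizing. Chung and Romano [5] proved that studentization works whenever the estimator is asymptotically linear, with consistently estimable variance, under $P$, $Q$ and their mixture. They proposed asymptotic pivotality as the general principle.

That principle has since been carried to $U$-statistics and multivariate parameters by Chung and Romano [6, 7], to regression by DiCiccio and Romano [8], to time series by Romano and Tirlea [25], and to smoothing estimators by Bertanha and Chung [3]. Fogarty [10] gave a general version based on prepivoting, and Ritzwoller, Romano and Shaikh [22] survey the area. These results rest on a central limit theorem, which gives the permutation distribution a nonrandom limit that can be matched with the limit of the sampling distribution. They do not cover heavy-tailed means, cube-root estimators or extremes. Subsampling (Politis and Romano [21]) handles such estimators, but it is not exact.

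This paper combines exactness with that kind of generality. We allow the permutation distribution to stay random and estimate the law of $\hat p$ itself, by running the ordinary permutation test on subsamples. The key observation is that, after a random permutation, the $p$-values of disjoint subsamples are independent and exactly uniform, whatever the data and the statistic. A second round of permutation therefore restores exactness while moving the calibrated $p$-value by at most a deterministic amount that tends to zero. As a result, any permutation test whose $p$-value has a continuous limit law can be corrected without losing exactness.

We also show that the earlier approach cannot reach this far. In unbalanced designs, for estimators that are stable under the addition of a few observations and have a rate of index below one, a nonrandom limit of the permutation distribution forces asymptotic linearity and normality. For sample maxima, an asymptotically pivotal comparison statistic gives the wrong limiting level even when $m=n$.

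Calibrating a nominal level by resampling goes back to Loh [17] and Beran [2]. Guo and Shah [11] subsample $p$-values to obtain asymptotic tests from multiple data splits, and our Lemma 5.1 is an inequality of the type used by Romano and Shaikh [24]. Permuting a large-sample $p$-value is the device of [7, 10]. What is new here is to start from a permutation $p$-value, which makes the last permutation harmless without any assumption. The closest precedents for the converse are due to Mammen [18] and Janssen and Pauls [14], who show that consistent resampling of a *linear* statistic requires asymptotic normality. In our theorem, linearity is part of the conclusion.

Section 2 presents the test and its applications, and Section 3 gives the converse. Section 4 contains a cheaper version and an extension to other groups and dependent data. Section 5 isolates the technical tools. Proofs are in the Appendix.

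## 2. Robust calibrated two-sample test

Write

$$\phi_{m,n}(t;z)=\Pr\{p_{m,n}(z,U)\le t\},\qquad G_{m,n}(t)=\mathrm E_{P,Q}\,\phi_{m,n}(t;Z).$$

Thus $\phi_{m,n}(t;\cdot)$ is the usual randomized permutation test at nominal level $t$, and $G_{m,n}(t)$ is its true rejection probability. The variable $p_{m,n}(z,U)$ is uniform on an interval of length at least $\binom Nm^{-1}$. Hence both functions are continuous in $t$, and

$$\phi_{m,n}(t;z)\le 2^Nt.\tag{2.1}$$

Choose subsample sizes $1\le a\le m$ and $1\le b\le n$. The test has two steps.

*Calibrate.* Let $\hat G(t;z)$ be the average of $\phi_{a,b}(t;\cdot)$ over all subsamples consisting of $a$ of the first $m$ and $b$ of the last $n$ coordinates of $z$. Put

$$q(z,u)=\hat G\big(p_{m,n}(z,u);z\big),\qquad \hat q=q(Z,U).$$

*Permute again.* Let $H_z(t)=\Pr\{q(z_\Pi,U)\le t\}$ and

$$p^*=(1-U')H_Z(\hat q-)+U'H_Z(\hat q).$$

The *calibrated permutation test* rejects when $p^*\le\alpha$. Set

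$$K=\min\{\lfloor m/a\rfloor,\lfloor n/b\rfloor\},\qquad \delta_K=\frac{1+\frac12\sqrt{\log K}}{\sqrt K}.$$

**Theorem 2.1.** *The following hold for every statistic and all $m,n,a,b$.*

(i) *If $P=Q$, then $p^*$ is exactly uniform on $[0,1]$.*

(ii) *For every data set, $|p^*-\hat q|\le\delta_K$.*

(iii) *For every $P$ and $Q$,*

$$\sup_{0\le\alpha\le1}\big|\Pr\{p^*\le\alpha\}-\alpha\big|\le\|G_{m,n}-G_{a,b}\|_\infty+2\delta_K.$$

The bound in (iii) does not involve the error of the ordinary test. It involves only the change in that error between two sample sizes.

**Theorem 2.2.** *Let $m/N\to\lambda\in(0,1)$ and $a+b=o(N)$. Suppose that, under $(P,Q)$, both $G_{m,n}$ and $G_{a,b}$ converge to the same continuous distribution function $G$.*

(i) *Under $(P,Q)$, $\Pr\{p^*\le\alpha\}\to\alpha$.*

(ii) *We have $p^*-G(\hat p)\to0$ in probability under any sequence $(P_N,Q_N)$ for which the total variation distance between $P_N^a\times Q_N^b$ and $P^a\times Q^b$ tends to zero. This includes all sequences contiguous to $(P,Q)$.*

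*Moreover, under the stated conditions on the sample sizes alone, $p^*\to0$ in probability under any alternative for which $\Pr\{\hat p\le e^{-cN}\}\to1$ for some $c>0$.*

**Remark 2.1.** By (ii), the test is asymptotically equivalent to the ordinary permutation test with its nominal level corrected by an oracle who knows $(P,Q)$. When $P=Q$, the hypothesis holds automatically with $G(t)=t$, and $p^*-\hat p\to0$. Near the diagonal, robustness therefore costs nothing to first order.

**Remark 2.2.** By Theorem 2.1(iii), the level converges uniformly over any class of pairs on which $\|G_{m,n}-G_{a,b}\|_\infty\to0$ uniformly. No separation from the diagonal is required, and the whole diagonal can be added to any such class.

**Remark 2.3.** Continuity of $G$ can be avoided by a small perturbation. Fix $\eta>0$ and replace each permutation $p$-value $p$ by $F_\eta(p+\eta U'')$, where $F_\eta$ is the distribution function of $U+\eta U''$. This preserves (1.1) and turns any limit law into a continuous one. Theorems 2.1 and 2.2(i) then hold with the same proofs, assuming only that the original $p$-values converge in distribution to a common limit.

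**Example 2.1 (Asymptotically linear estimators).** Assume $\theta(P)=\theta(Q)$ and the conditions of Theorem 2.1 of [5], for both $(m,n)$ and $(a,b)$. The normalized difference of estimators $T_{m,n}$ then has limit law $N(0,v^2)$, while its permutation distribution converges to some $N(0,\tau^2)$. Hence $G(t)=1-\Phi(\tau\Phi^{-1}(1-t)/v)$ and

$$p^*=1-\Phi(T_{m,n}/v)+o_P(1).$$

The calibrated test recovers the studentized test without a variance estimator.

We now turn to three nonregular problems. In each, $T_{m,n}$ is the plain difference of the two estimators. No normalization is needed, since $\hat p$ is invariant under rescaling of the statistic.

**Theorem 2.3.** *Let $m/N\to\lambda\in(0,1)$. In each of the following cases, $\hat p$ has a continuous limit law depending only on $(P,Q,\lambda)$.*

(a) *Means with infinite variance. The estimator is the sample mean, and $P$ and $Q$ have the same mean. For some $\beta\in(1,2)$ and slowly varying $\ell$, the four ratios*

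$$\frac{\Pr\{\pm X_1>x\}}{x^{-\beta}\ell(x)},\qquad \frac{\Pr\{\pm Y_1>x\}}{x^{-\beta}\ell(x)}$$

*have finite limits as $x\to\infty$, not all zero.*

(b) *Modal intervals (Chernoff [4]). The estimator is the smallest $t$ maximizing the number of observations in $[t-1,t+1]$. The laws $P,Q$ have continuously differentiable densities $f_1,f_0$. The functions $M_j(t)=\int_{t-1}^{t+1}f_j$ have the same unique maximizer $\theta$, with $M_j''(\theta)<0$ and $f_j(\theta+1)>0$.*

(c) *Endpoints. The estimator is the sample maximum. The laws $P,Q$ are continuous with a common upper endpoint $\theta$, and $P(x,\infty)/Q(x,\infty)\to\rho\in(0,\infty)$ as $x\uparrow\theta$.*

*Consequently, if $a,b\to\infty$, $a/(a+b)\to\lambda$ and $a+b=o(N)$, the calibrated test is exact and has limiting level $\alpha$ in each case.*

*The test is also consistent against fixed alternatives with $\theta(P)>\theta(Q)$. For this we assume, respectively, that the means are finite; that $P$, $Q$ and $\lambda P+(1-\lambda)Q$ have densities and unique modal intervals; and that $P$ and $Q$ are continuous.*

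In (a), the tail index and the skewness are unknown, and one population may have much lighter tails than the other. The procedure is the same as in the finite-variance case.

## 3. Necessity of asymptotic linearity

Section 2 starts from an exact test and makes it robust. The established method goes the other way: it starts from a large-sample test and finds an exact test asymptotically equivalent to it. We now determine when that is possible.

Let $\hat\theta_n$ be a symmetric function of the first $n$ terms of an i.i.d. sequence from $P$, and put $S_n=\tau_n(\hat\theta_n-\theta)$. We assume the following.

**(A1)** $S_n$ converges in distribution to a nondegenerate law $J$.

**(A2)** For some $\gamma\in[0,1)$, $\tau_{n'}/\tau_n\to r^\gamma$ whenever $n'/n\to r\in(0,\infty)$.

**(A3)** $\tau_n(\hat\theta_{n'}-\hat\theta_n)\to0$ in probability whenever $n'/n\to1$.

No moments or differentiability are assumed. Condition (A3) says that a vanishing fraction of the data has no first-order effect, which is also the idea behind the coupling in [5].

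Let $T_{m,n}=\tau_N\{\hat\theta_m(X)-\hat\theta_n(Y)\}$. When $Q=P$ and $m/N\to\lambda$, this statistic has a limit law, whose distribution function we call $L$.

**Theorem 3.1.** *Assume (A1)–(A3), let $Q=P$, and fix $\lambda\in(0,1)$ with $\lambda\ne1/2$. The following statements, each required for all sequences with $m/N\to\lambda$, are equivalent.*

(a) *The permutation distribution of $T_{m,n}$ converges weakly, in probability, to a nonrandom law.*

(b) *For every continuity point $c$ of $L$, there are exact tests $\psi_{m,n}$ of level $1-L(c)$ such that $\mathrm E|\psi_{m,n}-I\{T_{m,n}>c\}|\to0$.*

(c) *We have $\gamma=1/2$, $J=N(\mu,\sigma^2)$ for some $\mu$ and $\sigma>0$, and*

$$S_n=\mu+\frac1{\sqrt n}\sum_{i=1}^nf_n(X_i)+o_P(1),$$

*where $\int f_n\,dP=0$, $\int f_n^2\,dP\to\sigma^2$ and $\int(f_m-f_n)^2\,dP\to0$.*

**Remark 3.1.** Under (A1)–(A3), the linearity hypothesis of [5] is thus necessary, up to a bias, a slowly varying factor in the rate, and dependence of the influence function on $n$. Studentizing by a consistent scale estimate does not affect (a). Neither does prepivoting by a consistent estimate of a continuous, strictly increasing $L$. Each changes $T_{m,n}$ by a fixed increasing transformation, up to $o_P(1)$. Estimators tuned by the pooled sample size, such as kernel estimators with a common bandwidth, are outside the scope of the theorem.

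Theorem 3.1 does not cover $\lambda=1/2$ or $\gamma\ge1$. The sample maximum shows that difficulties persist there, and that they affect the level itself.

Suppose that $P$ and $Q$ have densities with positive left limits $f_1$ and $f_0$ at a common upper endpoint, and let $T_{m,n}=\max X_i-\max Y_j$. Estimate $f_1$ by $\hat f_1=k/\{m(X_{(1)}-X_{(k+1)})\}$, where $X_{(1)}>X_{(2)}>\cdots$ and $k=\lfloor\sqrt m\rfloor$. Define $\hat f_0$ likewise. With $E_0,E_1$ independent standard exponentials, the large-sample $p$-value is

$$\hat V=\Pr\Big\{\frac{E_0}{n\hat f_0}-\frac{E_1}{m\hat f_1}>T_{m,n}\ \Big|\ Z\Big\}.$$

It is asymptotically uniform for every such pair. The *prepivoted test* is the permutation test based on the asymptotic pivot $-\hat V$.

**Proposition 3.1.** *In this setting, let $m=n$, $\omega=f_1/(f_1+f_0)>1/2$ and $2^{-j-1}<\alpha<2^{-j}$ for an integer $j\ge1$. The rejection probability of the prepivoted test tends to*

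$$\frac12\Big(\frac{2\omega}{2\omega+1}\Big)^j.$$

For $P$ uniform on $[-1,0]$ and $Q$ uniform on $[-9,0]$, this formula and the proof of Theorem 2.3(c) give the following limiting rejection probabilities.

| Nominal level | Ordinary | Prepivoted | Calibrated |
|---|---|---|---|
| 0.05 | 0.630 | 0.085 | 0.05 |
| 0.01 | 0.493 | 0.035 | 0.01 |
| 0.001 | 0.350 | 0.0094 | 0.001 |

In this problem exactness has an unavoidable cost in power, and the calibrated test pays only that cost.

**Proposition 3.2.** *Let $m/N\to\lambda\in(0,1)$, $0<\alpha<\lambda$, $c=(1-\lambda)^{-1}\log(\lambda/\alpha)$ and $0<h\le c$. Let $P$ be uniform on $[0,1]$ and $Q_N$ uniform on $[0,1-h/N]$.*

*The test rejecting when $N(\max X_i-\max Y_j)>c$ has limiting level $\alpha$ at $(P,P)$ and limiting power $\alpha e^{(1-\lambda)h}$ at $(P,Q_N)$. For any sequence of exact level $\alpha$ tests, the upper limit of the power is at most*

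$$\mathrm E\min\{1,\alpha\lambda^{-M}\}<\alpha e^{(1-\lambda)h},\qquad M\sim\mathrm{Poisson}(\lambda h).$$

*The calibrated test based on the difference of maxima, with $a+b=o(N)$, attains this bound.*

For $\lambda=1/2$, $\alpha=0.05$ and $h=c$, the two limiting powers are $0.50$ and $0.34$.

## 4. Generalizations

### 4.1. A version without nested permutations

The second round of permutation can be avoided by holding out a small part of the data. Set aside $B$ disjoint blocks, each with $a$ observations from the first sample and $b$ from the second. Let $\hat p_1,\dots,\hat p_B$ be their permutation $p$-values. Let $\hat p_0$ be the $p$-value of the remaining $m_0=m-Ba\ge1$ and $n_0=n-Bb\ge1$ observations. Using independent randomization for each, put

$$p^\circ=\frac{\#\{k\ge1:\hat p_k<\hat p_0\}+U'}{B+1}.$$

**Theorem 4.1.** *For every statistic and all $P$, $Q$ and $\alpha\in[0,1]$,*

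$$\big|\Pr\{p^\circ\le\alpha\}-\alpha\big|\le\|G_{m_0,n_0}-G_{a,b}\|_\infty.$$

*In particular, the test is exact. It has limiting level $\alpha$ whenever $G_{m_0,n_0}$ and $G_{a,b}$ have a common continuous limit.*

Each observation enters only one ordinary permutation test. Taking $B(a+b)=o(N)$ leaves all but a vanishing fraction of the data for $\hat p_0$.

### 4.2. Other groups and dependent data

Let a finite group $\mathbf G$ act on data containing $K$ disjoint blocks. The blocks take values in a common space, on which a finite group $\mathbf G_0$ acts. Suppose that, for any $g_1,\dots,g_K\in\mathbf G_0$, some element of $\mathbf G$ applies $g_k$ to block $k$ for every $k$. This holds for $k$-sample permutations, sign changes, permutations of one coordinate of paired data, and permutations of a time series.

Let $\hat G(t;z)$ be the average of the $K$ blockwise randomization tests at level $t$. Define $p^*$ as in Section 2, with a uniform element of $\mathbf G$ in place of $\Pi$. Write $G_{\rm full}$ and $G_{\rm block}$ for the distribution functions of the ordinary randomized $p$-values of the full data and of one block.

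**Theorem 4.2.** *If the law of the data is $\mathbf G$-invariant, then $p^*$ is uniform. If the blocks are identically distributed, then*

$$\sup_\alpha\big|\Pr\{p^*\le\alpha\}-\alpha\big|\le\|G_{\rm full}-G_{\rm block}\|_\infty+\delta_K+2\sup_t\{\operatorname{Var}\hat G(t;Z)\}^{1/3}.$$

*The variance is at most $1/(4K)$ for independent blocks. It is at most $3/(4K)+\alpha_{\rm mix}(b)$ for consecutive blocks of length $b$ from a stationary sequence with strong mixing coefficients $\alpha_{\rm mix}$.*

## 5. Technical ingredients

### 5.1. A calibration inequality

**Lemma 5.1.** *Let $W\in[0,1]$ have distribution function $F$. Let $\hat G$ be a random distribution function on $[0,1]$, possibly dependent on $W$, and let $G$ be a continuous one with $G(0)=0$. Suppose that $\Pr\{\pm(\hat G(s)-G(s))\ge\varepsilon\}\le\eta$ for every $s$ and each sign. Then*

$$\sup_{0\le t\le1}\big|\Pr\{\hat G(W)\le t\}-t\big|\le\|F-G\|_\infty+\varepsilon+\eta.$$

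### 5.2. Concentration under sampling and under permutation

The second inequality below takes the place of a limit theorem for the permutation distribution.

**Lemma 5.2.** *In the setting of Section 2, for all $t\in[0,1]$, $\varepsilon>0$, each sign and every fixed $z$,*

$$\Pr\{\pm(\hat G(t;Z)-G_{a,b}(t))\ge\varepsilon\}\le e^{-2K\varepsilon^2},\qquad \Pr\{\pm(\hat G(t;z_\Pi)-t)\ge\varepsilon\}\le e^{-2K\varepsilon^2}.$$

### 5.3. Limit laws of permutation $p$-values

Hoeffding's condition requires two independently permuted statistics to be asymptotically independent. For convergence of $\hat p$, conditional independence is enough.

**Lemma 5.3.** *Suppose that, after multiplication by a common positive constant depending on $(m,n)$, the variables $T_{m,n}(Z),T_{m,n}(Z_{\Pi_1}),T_{m,n}(Z_{\Pi_2}),\dots$ converge in finite-dimensional distributions to $T_0,T_1,T_2,\dots$. Suppose that $T_0$ is measurable with respect to a $\sigma$-field $\mathcal F$, that $T_1,T_2,\dots$ are i.i.d. given $\mathcal F$, and that $\Pr\{T_1=T_0\}=0$. Then $\hat p$ converges in distribution to $\Pr\{T_1>T_0\mid\mathcal F\}$.*

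To apply the lemma, set $\epsilon_{i0}=I\{i\le m\}$, and let $\epsilon_{il}$ indicate that $\Pi_l$ assigns $Z_i$ to the first sample. For fixed $k$, divide the observations into *cells* according to the value $e$ of $(\epsilon_{i0},\dots,\epsilon_{ik})$. Each new permutation splits each cell hypergeometrically, so the fraction of observations in cell $e$ tends in probability to

$$w_e=\prod_{l=0}^k\lambda^{e_l}(1-\lambda)^{1-e_l}.\tag{5.1}$$

Given the permutations, the cells are independent i.i.d. samples, from $P$ if $e_0=1$ and from $Q$ otherwise. Ordinary limit theorems can therefore be applied cell by cell.

### 5.4. The Hoeffding decomposition of a permutation average

A symmetric complex function $g\in L^2(P^n)$ has the orthogonal decomposition $g=\sum_d\sum_{|I|=d}g_d(X_I)$. Here $g_0=\mathrm Eg$, and for $d\ge1$ the kernel $g_d$ is symmetric and integrates to zero in each argument. Put $\kappa_d(g)=\binom nd^{1/2}g_d$, so that $\mathrm E|g|^2=\sum_d\|\kappa_d(g)\|^2$.

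Let $\circ$ denote the tensor product averaged over all orderings of its arguments. It is commutative and associative, and $\|f\circ f'\|\le\|f\|\|f'\|$.

**Lemma 5.4.** *Let $g\in L^2(P^m)$ and $g'\in L^2(P^n)$ be symmetric.*

(i) *If $m\le n$, and $g,g'$ are evaluated on the first $m$ and $n$ terms of one i.i.d. sequence, then*

$$\mathrm E\,g\overline{g'}=\sum_d\left\{\tbinom md\big/\tbinom nd\right\}^{1/2}\langle\kappa_d(g),\kappa_d(g')\rangle.$$

(ii) *If $h$ is the average of $g(Z_1,\dots,Z_m)g'(Z_{m+1},\dots,Z_N)$ over all permutations of $Z$, then*

$$\kappa_d(h)=\sum_{j=0}^d\left\{\tbinom mj\tbinom n{d-j}\big/\tbinom Nd\right\}^{1/2}\kappa_j(g)\circ\kappa_{d-j}(g').$$

By (ii), permutation averaging acts asymptotically like multiplication of power series. A nonrandom limit forces two such series to be reciprocal. When $\lambda\ne1/2$, iterating this relation across sample sizes eliminates the nonlinear terms.

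## 6. Conclusion

Exactness under $P=Q$ and asymptotic validity under a weaker hypothesis are compatible whenever the ordinary permutation $p$-value has a continuous limit law. Calibrating that $p$-value recovers the studentized test in regular problems and also applies where the permutation distribution stays random. By contrast, under (A1)–(A3) and in unbalanced designs, matching the permutation distribution to the sampling distribution is possible only for asymptotically linear and normal estimators.

Our asymptotic results are first order. We have not studied the best choice of $a$ and $b$, and studentization may be more accurate where it applies. A characterization like Theorem 3.1 for balanced designs, or for $\gamma\ge1$, is not obtained here.

## Appendix: Proofs

### A.1. The lemmas

*Proof of Lemma 5.1.* If $t+\varepsilon\le1$, choose $s$ with $G(s)=t+\varepsilon$. By monotonicity,

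$$\{\hat G(W)\le t\}\subset\{W\le s\}\cup\{\hat G(s)\le t\},$$

which gives the upper bound. If $t-\varepsilon\ge0$, choose $s$ with $G(s)=t-\varepsilon$. Then

$$\{\hat G(W)\le t\}\supset\{W\le s\}\setminus\{\hat G(s)>t\},$$

which gives the lower bound. In the remaining cases the respective bound is trivial. ∎

*Proof of Lemma 5.2.* Fix disjoint index sets $B_1,\dots,B_K$, each with $a$ indices from the first sample and $b$ from the second. Let $A(z)=K^{-1}\sum_k\phi_{a,b}(t;z_{B_k})$. Then $\hat G(t;z)$ is the average of $A(z_\sigma)$ over all within-sample reorderings $\sigma$.

The terms of $A(Z)$ are independent, lie in $[0,1]$ and have mean $G_{a,b}(t)$. For $A(z_\Pi)$, condition on the sets $\Pi(B_1),\dots,\Pi(B_K)$. The restrictions of $\Pi$ to the blocks are then independent uniform bijections onto these sets. So the terms are conditionally independent, and each has conditional mean $t$ by (1.1).

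In either case, Hoeffding's lemma [12] gives $\mathrm E\,e^{s(A-\mathrm EA)}\le e^{s^2/(8K)}$ for all real $s$. Reordering by $\sigma$ preserves the laws of both $Z$ and $z_\Pi$. By Jensen's inequality, the same bound holds for $\hat G$. Markov's inequality with $s=\pm4K\varepsilon$ completes the proof. ∎

*Proof of Lemma 5.3.* The expectation of the tie term in $\hat p$ tends to zero by the portmanteau theorem. The $k$th moment of the other term is

$$\Pr\{T_{m,n}(Z_{\Pi_l})>T_{m,n}(Z)\text{ for }1\le l\le k\}\to\mathrm E\big[\Pr\{T_1>T_0\mid\mathcal F\}^k\big].$$

On $[0,1]$, convergence of moments implies weak convergence. ∎

*Proof of Lemma 5.4.* By orthogonality, $\mathrm E\,g\overline{g'}=\sum_d\binom md\langle g_d,g'_d\rangle$, which is (i).

For (ii), expand the product. It has $\binom mj\binom n{d-j}$ terms of the form $g_j(Z_I)g'_{d-j}(Z_{I'})$, with $I$ and $I'$ disjoint. Each has permutation average $\binom Nd^{-1}\sum_{|D|=d}(g_j\circ g'_{d-j})(Z_D)$. The kernel $g_j\circ g'_{d-j}$ integrates to zero in each argument, so collecting terms gives (ii). ∎

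### A.2. Theorems 2.1, 2.2, 4.1 and 4.2

*Proof of Theorem 2.1.* We have $H_{z_\pi}=H_z$ for every permutation $\pi$, and $q(z_\Pi,U)$ has distribution function $H_z$. So $p^*$ computed from $z_\Pi$ is uniform. If $P=Q$, then $Z$ and $Z_\Pi$ have the same law, which proves (i).

Parts (ii) and (iii) are trivial for $K=1$. Otherwise take $\varepsilon=\{\log K/(4K)\}^{1/2}$, so that $\varepsilon+e^{-2K\varepsilon^2}=\delta_K$.

Fix $z$ and apply Lemma 5.1 to $W=p_{m,n}(z_\Pi,U)$ and $\hat G(\cdot;z_\Pi)$. By (1.1) and Lemma 5.2, we may take $F(t)=G(t)=t$. Hence $|H_z(t)-t|\le\delta_K$ on $[0,1]$. The same bound holds for left limits, which proves (ii).

Now apply Lemma 5.1 to $W=\hat p$ and $\hat G(\cdot;Z)$, with $F=G_{m,n}$ and $G=G_{a,b}$. This gives

$$\sup_t|\Pr\{\hat q\le t\}-t|\le\|G_{m,n}-G_{a,b}\|_\infty+\delta_K.$$

Together with (ii), this proves (iii). ∎

*Proof of Theorem 2.2.* Here $K\to\infty$, and convergence to a continuous distribution function is uniform. So (i) follows from Theorem 2.1(iii).

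Under $(P_N,Q_N)$, the total variation assumption gives $\mathrm E\hat G(t;Z)\to G(t)$. By Lemma 5.2, $\hat G(t;Z)\to G(t)$ in probability. Monotonicity and continuity of $G$ make this uniform in $t$. Theorem 2.1(ii) now gives $p^*-G(\hat p)\to0$.

Under contiguity, the Hellinger affinity of $P_N^m\times Q_N^n$ and $P^m\times Q^n$ stays away from zero. The squared Hellinger distances of the marginals are then $O(1/N)$, and that of the subsample laws is $O((a+b)/N)\to0$. This completes (ii).

Finally, (2.1) and Theorem 2.1(ii) give $p^*\le2^{a+b}\hat p+\delta_K$, which proves the last assertion. ∎

*Proof of Theorem 4.1.* The $B+1$ $p$-values are independent. Given $\hat p_1,\dots,\hat p_B$ and $U'$, the rejection event has the form $\{\hat p_0\le c\}$ with $c\in[-\infty,\infty]$. Replacing the law of $\hat p_0$ by $G_{a,b}$ therefore changes its probability by at most $\|G_{m_0,n_0}-G_{a,b}\|_\infty$. After this replacement the $p$-values are i.i.d. and continuous, so $p^\circ$ is uniform. ∎

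*Proof of Theorem 4.2.* Let $g$ be uniform on $\mathbf G$. Following it by independent uniform elements of $\mathbf G_0$ on the blocks gives another uniform element of $\mathbf G$. Given $g$, the resulting blockwise tests are independent with mean $t$. So the second inequality of Lemma 5.2 holds, and Theorem 2.1(i) and (ii) follow as before.

Let $v=\sup_t\operatorname{Var}\hat G(t;Z)$. By Chebyshev's inequality, Lemma 5.1 applies to $\hat p$ with $\eta=v/\varepsilon^2$. Letting $\varepsilon\downarrow v^{1/3}$ gives the bound.

Each covariance between blockwise tests is at most $1/4$. For nonadjacent blocks of a stationary sequence it is at most $\alpha_{\rm mix}(b)$, as one sees by writing a $[0,1]$-valued variable $\xi$ as $\int_0^1I\{\xi>s\}\,ds$. The variance bounds follow. ∎

### A.3. Theorem 2.3

*Case (a).* We may take the common mean to be zero. Choose $c_N$ with $Nc_N^{-\beta}\ell(c_N)\to1$. Let $\nu_1$ and $\nu_0$ be the limits, away from zero, of $N\Pr\{X_1/c_N\in\cdot\}$ and $N\Pr\{Y_1/c_N\in\cdot\}$. By the stable limit theorem, the sum over cell $e$, divided by $c_N$, converges to the law with characteristic function

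$$\exp\Big\{w_e\int(e^{iux}-1-iux)\,\nu_{e_0}(dx)\Big\}.$$

Up to a common positive factor, the observed and permuted statistics are $c_N^{-1}\sum_i(\epsilon_{il}-m/N)Z_i$ for $l\ge0$. Their joint limit therefore has the following representation.

Let $(x_k,e_{k0})$ be a Poisson process with intensity $\lambda\nu_1$ on label $1$ and $(1-\lambda)\nu_0$ on label $0$, ordered so that $|x_1|>|x_2|>\cdots$. Let $\mathcal F$ be the $\sigma$-field it generates. Let $e_{kl}$, $l\ge1$, be independent Bernoulli$(\lambda)$ marks. Then $T_0$ is the compensated sum of the $(e_{k0}-\lambda)x_k$. For $l\ge1$ the compensator vanishes, and

$$T_l=\sum_k(e_{kl}-\lambda)x_k.$$

Since $1<\beta<2$, almost surely $\sum x_k^2<\infty$ and $\sum|x_k|=\infty$. Given $\mathcal F$, the series for $T_1$, with or without its first term, has two properties.

First, it has no atoms. This is Lévy's theorem that a convergent series of independent discrete variables is atomless if the product of their largest point masses is zero.

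Second, its support is $\mathbb R$. Each term can take either sign, and the terms tend to zero without being absolutely summable. So the marks can steer the partial sums to any target. Every finite pattern of marks has positive probability, and the variance of the remainder tends to zero.

By the first property and Lemma 5.3, $\hat p$ converges in distribution to $p_\infty=\Pr\{T_1>T_0\mid\mathcal F\}$. Write

$$T_1-T_0=(e_{11}-e_{10})x_1+D,$$

where $D$ depends only on the points and marks with $k\ge2$. Condition on $(x_k,e_{k0})_{k\ge2}$, on $e_{10}$ and on the sign of $x_1$. Then $|x_1|$ has a Pareto density on $(|x_2|,\infty)$, and the survival function $\bar F$ of $D$ is strictly decreasing by the second property. With $w=\Pr\{e_{11}=e_{10}\mid e_{10}\}\in(0,1)$,

$$p_\infty=w\bar F(0)+(1-w)\bar F\big((2e_{10}-1)x_1\big).$$

This is strictly monotone in $|x_1|$, so $p_\infty$ has no atoms.

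*Case (b).* We use two facts from Kim and Pollard [15, Section 4]. For a cell $e$ drawn from $f_j$, let $C_e(t)$ count its observations in $[t-1,t+1]$. First, locally uniformly in $s$,

$$N^{-1/3}\{C_e(\theta+sN^{-1/3})-C_e(\theta)\}\ \Rightarrow\ \{2w_ef_j(\theta+1)\}^{1/2}B_e(s)+\tfrac12w_eM_j''(\theta)s^2,$$

where the $B_e$ are independent two-sided Brownian motions. Second, for each $\varepsilon>0$, the centered version of $N^{-1}\{C_e(t)-C_e(\theta)\}$ is bounded in absolute value by $\varepsilon(t-\theta)^2+O_P(N^{-2/3})$, uniformly for $t$ near $\theta$.

Every mixture of $M_1$ and $M_0$ has a well-separated quadratic maximum at $\theta$. The uniform law of large numbers and the second fact show that the estimator on any union of cells is $\theta+O_P(N^{-1/3})$. Brownian motion with a negative parabolic drift has a unique maximizer. So the argmax continuous mapping theorem applies jointly to all these estimators.

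Let $W_1$ and $W_0$ be the sums of the limit processes over the cells with $e_0=1$ and $e_0=0$, and let $W=W_1+W_0$. Let $D_l$ be the sum over all cells with weights $e_l-\lambda$. Computing drifts and covariances from (5.1) shows that the $D_l$ are i.i.d. nondegenerate driftless Brownian motions, independent of $\mathcal F=\sigma(W_1,W_0)$. The limits of the statistics, multiplied by $N^{1/3}$, are

$$T_0=\arg\max W_1-\arg\max W_0,\qquad T_l=\arg\max(\lambda W+D_l)-\arg\max((1-\lambda)W-D_l).$$

By Gaussian regression, $W_1$ is a multiple of $W$, plus a parabola, plus a nondegenerate Brownian motion independent of $W$. Replacing that Brownian motion by an independent copy gives a variable $T_0'$ such that $T_0$ and $T_0'$ are i.i.d. given $W$. We claim that

$$\Pr\{T_0=T_1\}=\Pr\{T_0=T_0'\}=0.\tag{A.1}$$

Both events have the form $t_1-t_2=t_3-t_4$, where $t_i$ maximizes the $i$th coordinate $V_i$ of a vector Brownian motion with parabolic drift. Here $V_1=W_1$ is not perfectly correlated with any other coordinate.

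Planar Brownian motion almost surely has no two-sided cone points of angle less than $\pi$ (Evans [9]; Mörters and Peres [19, Section 10.4]). That is, there is no time around which the path stays in such a cone with vertex at its current position. A common maximizer of $V_1$ and $V_i$ would be such a time after a linear change of coordinates. On bounded intervals the drift can be removed by the Cameron–Martin theorem. Hence $t_1\notin\{t_2,t_3,t_4\}$ almost surely.

There are therefore intervals $I_i\ni t_i$ with rational endpoints such that $I_1$ is disjoint from the others. For fixed intervals of this kind, the maximizer of $V_1$ on $I_1$ has no atoms. By independence of increments, it is independent of the maximizers of the other $V_i$ on $I_i$. A countable union over the intervals proves (A.1).

By Lemma 5.3, $\hat p$ converges in distribution to $1-R_W(T_0)$, where $R_W$ is the conditional distribution function of $T_1$ given $W$. We show that $R_W$ is strictly increasing. Take distinct nonzero $s_1,s_2$, and let $g$ consist of a narrow upward tent at $s_1$ and a narrow downward tent at $s_2$. For each constant $A$, the law of $D_1+Ag$ is equivalent to that of $D_1$. As $A\to\infty$, this shift drives the two maximizers defining $T_1$ to $s_1$ and $s_2$. So every neighborhood of $s_1-s_2$ has positive conditional probability.

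By (A.1), $T_0$ has no atoms given $W$. Hence $1-R_W(T_0)$ has no atoms.

*Case (c).* Read the labels of the pooled sample from the largest observation downward. Let $R=j$ if they begin with exactly $j$ consecutive $X$'s, and $R=-j$ if they begin with exactly $j$ consecutive $Y$'s. For a given pooled sample, $T_{m,n}$ is a strictly increasing function of $R$.

On the scale $x\mapsto NQ(x,\infty)$, the two samples converge to independent Poisson processes with rates $\lambda\rho$ and $1-\lambda$. The leading labels are thus asymptotically i.i.d., equal to $X$ with probability $\omega=\lambda\rho/(\lambda\rho+1-\lambda)$. Under permutation, this probability is $\lambda$. So the limit law of $\hat p$ is the mixture, over $j\ge1$, of

- the uniform law on $[\lambda^{j+1},\lambda^j]$, with weight $\omega^j(1-\omega)$, and
- the uniform law on $[1-(1-\lambda)^j,\,1-(1-\lambda)^{j+1}]$, with weight $(1-\omega)^j\omega$.

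This law is continuous.

*Consistency.* By Theorem 2.2, it suffices to show that $\hat p\le e^{-cN}$ with probability tending to one.

For means, $T_{m,n}$ tends in probability to some $d>0$. For a large fixed $A$, with probability tending to one, the observations with $|Z_i|>A$ contribute at most $d/4$ to every permuted statistic. The contribution of the others has permutation mean zero. Hoeffding's inequality for sampling without replacement [12] bounds its tail exponentially.

For modal intervals, apply the same inequality to the at most $(N+1)^2$ subsets of the data cut out by intervals. Outside an exponentially small fraction of permutations, both permuted criteria are uniformly close to the pooled one. The pooled criterion converges to that of the mixture, whose maximizer is well separated. So these permuted statistics are near zero, while the observed one has a positive limit.

For endpoints, $R\ge cN$ with probability tending to one for some $c>0$, and $\hat p\le(m/N)^R$. ∎

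### A.4. Theorem 3.1

We first recall the structure of exact tests (Lehmann and Stein [16]). If $\psi$ is exact at level $\alpha$, then

$$\mathrm E\,\psi(z_\Pi)=\alpha\quad\text{for every }z.\tag{A.2}$$

Indeed, its rejection probability under the common law $\sum_iw_i\delta_{z_i}$ is a homogeneous polynomial in $w$ equal to $\alpha(\sum_iw_i)^N$. Comparing coefficients of $w_1\cdots w_N$ gives (A.2).

**(a) ⇔ (b).** Let $\hat R$ be the permutation distribution function. Since $\mathrm E\hat R(c)=\Pr\{T_{m,n}\le c\}$, a nonrandom limit must be $L$. By (A.2) and exchangeability, any exact test $\psi$ of level $1-L(c)$ satisfies

$$\mathrm E|\hat R(c)-L(c)|\le\mathrm E|\psi-I\{T_{m,n}>c\}|.$$

Equality holds for the ordinary permutation test, because then $\psi-I\{T_{m,n}>c\}$ has constant sign on each orbit. The equivalence follows.

**(c) ⇒ (a).** The sums $n^{-1/2}\sum f_n(X_i)$ converge to $N(0,\sigma^2)$, and their variances converge to $\sigma^2$. By Feller's converse they satisfy Lindeberg's condition. Permuted data are i.i.d. from $P$, so for a constant $\mu'$,

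$$T_{m,n}(Z_{\Pi_l})=\mu'+\frac1{\lambda(1-\lambda)\sqrt N}\sum_{i=1}^N(\epsilon_{il}-\lambda)f_n(Z_i)+o_P(1).$$

By (5.1), the weights for $l=1,2$ are asymptotically orthogonal. The Lindeberg theorem, applied given the permutations, yields independent normal limits with a common law. This is Hoeffding's condition, which implies (a) [5, Theorem 5.1].

**(a) ⇒ (c).** By symmetry assume $\lambda<1/2$, and put $r=\lambda/(1-\lambda)<1$. Let $\chi_n$ and $\chi$ be the characteristic functions of $S_n$ and $J$. Since $J$ is nondegenerate, there is $u_0>0$ with $1/2\le|\chi(u)|^2<1$ for $0<u\le u_0$. For such $u$ and large $n$, define

$$A_d(n,u)=\frac{\kappa_d(e^{iuS_n})}{\chi_n(u)}.$$

Then $A_0=1$ and

$$\sum_{d\ge1}\|A_d(n,u)\|^2\to\xi(u):=|\chi(u)|^{-2}-1\in(0,1].\tag{A.3}$$

Below, $C$ denotes constants that do not depend on $u$.

*Step 1: no mass escapes to high degrees.* We claim that, for fixed $u$,

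$$\lim_{D\to\infty}\limsup_n\sum_{d>D}\|\kappa_d(e^{iuS_n})\|^2=0.\tag{A.4}$$

The argument is the one that links noise stability to low-degree spectrum in [1]. If (A.4) fails, then along a subsequence there are $D_n\to\infty$ for which the sum over $d>D_n$ is at least some $\eta>0$. Take $n'=\lfloor n(1-D_n^{-1/2})\rfloor$. Lemma 5.4(i), the bound $\binom{n'}d/\binom nd\le(n'/n)^d$ and the Cauchy–Schwarz inequality give

$$|\mathrm E\,e^{iu(S_{n'}-S_n)}|\le(1-\eta)^{1/2}+(n'/n)^{D_n/2}\to(1-\eta)^{1/2}.$$

But $S_{n'}-S_n\to0$ in probability by (A1)–(A3), a contradiction.

*Step 2: a scaling identity.* Let $m/n\to r$. By (A2),

$$uS_m(X)-r^\gamma uS_n(Y)=u\lambda^\gamma T_{m,n}+o_P(1).$$

Permutation averaging is a contraction on $L^2(P^N)$. So by (a), the permutation average of $e^{iuS_m(X)}e^{-ir^\gamma uS_n(Y)}$ converges in $L^2$ to a constant. The coefficient in Lemma 5.4(ii) tends to $\binom dj^{1/2}(1-\lambda)^{d/2}r^{j/2}$. Hence, for each $d\ge1$,

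$$\sum_{j=0}^dr^{j/2}\,\frac{A_j(m,u)}{\sqrt{j!}}\circ\frac{\overline{A_{d-j}(n,r^\gamma u)}}{\sqrt{(d-j)!}}\to0\quad\text{in }L^2(P^d).\tag{A.5}$$

For $d=1$ this says

$$A_1(n,r^\gamma u)+\sqrt r\,\overline{A_1(m,u)}\to0\qquad\text{whenever }m/n\to r.\tag{A.6}$$

Consider formal power series in $t$ whose $d$th coefficient is a bounded sequence of symmetric elements of $L^2(P^d)$, taken modulo sequences tending to zero. Under $\circ$ they form a commutative ring. Take sample sizes $n_0,n_1,n_2$ with $n_l/n_{l+1}\to r$, and set

$$F_l(t)=\sum_d\frac{A_d(n_l,r^{l\gamma}u)}{\sqrt{d!}}\,t^d.$$

Equation (A.5) states that $F_l(\sqrt r\,t)\overline F_{l+1}(t)=1$ for $l=0,1$. Both $F_0(rt)$ and $F_2(t)$ are therefore inverses of $\overline F_1(\sqrt r\,t)$, so they are equal. Iterating gives, for fixed $j$ and $d$,

$$A_d(n,r^{2j\gamma}u)-r^{jd}A_d(\lfloor r^{2j}n\rfloor,u)\to0.$$

With (A.3) and (A.4), this yields

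$$\limsup_n\sum_{d\ge D}\|A_d(n,r^{2j\gamma}u)\|^2\le r^{2jD},\qquad D=1,2.$$

If $\gamma=0$, then taking $D=1$ and $j\to\infty$ contradicts $\xi(u)>0$. So $\gamma>0$, and every point of $(0,u_0]$ can be written as $r^{2j\gamma}v$ with $v\in(r^{2\gamma}u_0,u_0]$. Thus, for $0<u\le u_0$,

$$\xi(u)\le Cu^{1/\gamma},\qquad\limsup_n\sum_{d\ge2}\|A_d(n,u)\|^2\le Cu^{2/\gamma}.\tag{A.7}$$

*Step 3: the variance is finite and $\gamma=1/2$.* Define

$$B_n(u)=1-\cos\{uS_n-\arg\chi_n(u)\}\ge0.$$

Its mean is $1-|\chi_n(u)|$, whose limit is at most $Cu^{1/\gamma}$. For $d\ge1$,

$$\kappa_d(B_n(u))=-|\chi_n(u)|\operatorname{Re}A_d(n,u).$$

Let $n=\lceil m/r\rceil$, and evaluate $B_m(u)$ and $B_n(r^\gamma u)$ on nested samples. In Lemma 5.4(i), bound the terms with $d\ne1$ by (A.7), and evaluate the term $d=1$ by (A.6). As $m\to\infty$,

$$0\le\mathrm E\,B_m(u)B_n(r^\gamma u)\le Cu^{2/\gamma}-\frac r2\|\operatorname{Re}A_1(m,u)\|^2+o(1).$$

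This bounds the degree-one part of $B_m(u)$. With (A.7), we obtain $\limsup_m\mathrm EB_m(u)^2\le Cu^{2/\gamma}$.

Let $\Delta$ be the difference of two independent variables with law $J$. Since $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$, it follows that

$$\mathrm E(1-\cos u\Delta)^2\le Cu^{2/\gamma}.$$

Put $g(u)=\mathrm E(1-\cos u\Delta)$. The identity $4(1-\cos x)-(1-\cos2x)=2(1-\cos x)^2$ gives

$$\frac{g(u)}{u^2}\le\frac{g(2u)}{(2u)^2}+Cu^{2/\gamma-2}.$$

Because $\gamma<1$, the error terms are summable along $u=2^{-j}u_0$. So $g(u)/u^2$ is bounded along that sequence, and $\mathrm E\Delta^2<\infty$ by Fatou's lemma.

Thus $J$ has a mean $\mu$ and a variance $\sigma^2\in(0,\infty)$, and $\xi(u)\sim\sigma^2u^2$ as $u\downarrow0$. By (A.3), (A.6) and (A.7),

$$\xi(r^\gamma u)-r\xi(u)=O(u^{2/\gamma})=o(u^2).$$

Hence $r^{2\gamma}=r$, that is, $\gamma=1/2$.

*Step 4: linearity.* Clip $S_n$ at levels tending to infinity so slowly that the clipped variable $\tilde S_n$ satisfies $\mathrm E\tilde S_n^2\to\mu^2+\sigma^2$. Then $\tilde S_n^2$ is uniformly integrable and $\tilde S_n-S_n\to0$ in probability. It follows that

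$$\lim_{u\downarrow0}\limsup_n\Big\|\tilde S_n-\frac{e^{iuS_n}-1}{iu}\Big\|_2=0.\tag{A.8}$$

By (A.7), the part of $(e^{iuS_n}-1)/(iu)$ of degree at least two has squared norm with upper limit at most $Cu^2$. So the corresponding part of $\tilde S_n$ tends to zero in $L^2$. With $f_n=\kappa_1(\tilde S_n)$, this gives the expansion in (c) and $\|f_n\|^2\to\sigma^2$.

Equation (A.8) also gives $\lim_{u\downarrow0}\limsup_n\|A_1(n,u)/(iu)-f_n\|=0$. Divide (A.6) by $i\sqrt r\,u$ and let $u\downarrow0$. We obtain $\|f_n-f_m\|\to0$ whenever $m/n\to r$.

*Step 5: normality.* Fix $j$ and let $k=\lfloor r^jn\rfloor$. Iterating the last conclusion gives $\|f_n-f_k\|\to0$. So $n^{-1/2}\sum_{i\le n}f_k(X_i)$ converges to the centered version of $J$, whose characteristic function we call $\tilde\chi$.

Split this sum into $\lfloor r^{-j}\rfloor$ blocks of length $k$ and a remainder. The limiting variance of the remainder is at most $\sigma^2r^j$. Hence, for all real $u$,

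$$\big|\tilde\chi(u)-\tilde\chi(r^{j/2}u)^{\lfloor r^{-j}\rfloor}\big|\le|u|\sigma r^{j/2}.$$

Letting $j\to\infty$ gives $\tilde\chi(u)=e^{-\sigma^2u^2/2}$. ∎

### A.5. Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Put $\bar f=(f_1+f_0)/2$. The distances of the pooled observations from the endpoint, multiplied by $N\bar f$, converge to a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. In the limit the labels are i.i.d. and independent of the points. A label is $X$ with probability $\omega$ in the observed data and $1/2$ in each independent permutation. The density estimates converge to $f_1$ and $f_0$ in the observed data, and both converge to $\bar f$ after permutation.

Let $s_k=\Gamma_{k+1}-\Gamma_1$, and define $R$ as in the proof of Theorem 2.3(c). The limit of the observed $\hat V$ is

$$V=\begin{cases}\omega e^{-(1-\omega)s_k},&R=k>0,\\ 1-(1-\omega)e^{-\omega s_k},&R=-k<0.\end{cases}$$

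The permuted limits are given by the same formula, with $1/2$ in place of $\omega$ and with the permuted labels. Since $\omega\ne1/2$ and the spacings have a joint density, a permuted limit equals $V$ with probability zero.

By Lemma 5.3, the $p$-value of the prepivoted test has a limit law. Below $1/2$ this limit takes only the values $2^{-k}$, so it has no atom at $\alpha$. It is at most $\alpha$ exactly when $V\le\frac12e^{-s_j/2}$.

Because $\omega>1/2$, this event requires $R\ge j+1$, which has probability $\omega^{j+1}$. Given $R\ge j+1$, the memoryless property gives $V=\omega e^{-(1-\omega)s_j}\tilde U$, with $\tilde U$ uniform and independent of $s_j$. As $s_j$ has the Gamma$(j,1)$ law, the limiting rejection probability is

$$\omega^{j+1}\cdot\frac1{2\omega}\,\mathrm E\,e^{-(\omega-1/2)s_j}=\frac12\Big(\frac{\omega}{\omega+1/2}\Big)^j.\qquad∎$$

*Proof of Proposition 3.2.* The variable $N(\max X_i-\max Y_j)$ converges in distribution to $h+E_0/(1-\lambda)-E_1/\lambda$. For $0\le h\le c$, this exceeds $c$ with probability $\lambda e^{-(1-\lambda)(c-h)}=\alpha e^{(1-\lambda)h}$.

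Let $M_N$ be the number of observations above $1-h/N$. It converges in distribution to $M$. Given the pooled sample, all arrangements that place these observations in the first sample are equally likely, and no others are possible. They form a fraction

$$\pi_N=\prod_{i=0}^{M_N-1}\frac{m-i}{N-i}$$

of all arrangements. By (A.2), an exact test has conditional power at most $\min\{1,\alpha/\pi_N\}$. Since $\pi_N$ converges in distribution to $\lambda^M$, the bound follows. The inequality is strict because $\alpha\,\mathrm E\lambda^{-M}=\alpha e^{(1-\lambda)h}$ and $\alpha\lambda^{-M}>1$ with positive probability.

The possible arrangements are exactly those with the largest differences of maxima. So, given the pooled sample, $\hat p$ is uniform on $[0,\pi_N]$. The ordinary permutation test thus attains the bound, and $\hat p$ has a continuous limit law.

Finally, the total variation distance between $Q_N^b$ and $P^b$ is at most $bh/N\to0$. Theorem 2.2(ii), applied at $(P,P)$, gives $p^*-\hat p\to0$ in probability. The calibrated test therefore attains the bound as well. ∎
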